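\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\Hs}{\mathcal H^{c}_{sup}}
\newcommand{\Hi}{\mathcal H^{\chi}_{inf}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Zero-Sum Impulse Controls Games with Equal Costs in Infinite Horizon and a Balanced HJBI QVI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-sum impulse games in infinite horizon in which each player can undo a jump of the other at the price that was paid for it. The classic Hamilton-Jacobi-Bellman-Isaacs (HJBI) quasi-variational inequality (QVI) is then ill posed. We let the players move alternately, with a prescribed ratio of reaction times, and prove that the values converge as the time step vanishes. The limit depends on the ratio. It is the unique viscosity solution of a new QVI, which balances the Hamiltonian at the two ends of a jump. We prove this, with a rate, for deterministic dynamics and every subadditive cost with compact sublevel sets. We also prove it for uniformly elliptic diffusions with $C^2$ volatility in any dimension, when the running gain vanishes at infinity and the cost is $a+k|\xi|$ with $k>0$ and $a\ge0$. Convergence extends to ordered costs in the first setting, and to unequal costs with positive fixed parts in the second. It fails for general costs.
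\end{abstract}

\section{Introduction}

The value of a differential game can be defined in two ways. W.H. Fleming \cite{Fl61} and A. Friedman \cite{Fr71} take the limit of games in discrete time, whereas R.J. Elliott and N.J. Kalton \cite{EK72} use non-anticipative strategies. Since the work of L.C. Evans and P.E. Souganidis \cite{ES84}, existence of the value is usually deduced from uniqueness for a Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation. With impulse controls this equation is a quasi-variational inequality (QVI), see A. Bensoussan and J.L. Lions \cite{BL84} and J. Yong \cite{Y94}.

We consider a state in $\R^n$ which, between interventions, follows
\begin{equation}\label{dyn}
dY_t=b(Y_t)\,dt+\sigma(Y_t)\,dW_t .
\end{equation}
The maximizer, player-$\xi$, shifts it by $\xi_m$ at times $\tau_m$. The minimizer, player-$\eta$, shifts it by $\eta_m$ at times $\rho_m$. The payoff is
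$$J=\mathbb E\Bigl[\int_0^\infty e^{-\lambda t}f(Y_t)\,dt-\sum_m e^{-\lambda\tau_m}c(\xi_m)+\sum_m e^{-\lambda\rho_m}\chi(\eta_m)\Bigr].$$
Put $Q=\frac12\sigma\sigma^T$ and
$$F(x,r,p,X)=\lambda r-\tr(Q(x)X)-b(x)\cdot p-f(x),\qquad Lv=F(x,v,Dv,D^2v).$$
The classic HJBI QVI of this game is
\begin{equation}\label{classic}
\max\bigl\{\min[Lv,\;v-\Hs v],\;v-\Hi v\bigr\}=0,
\end{equation}
where $\Hs v(x)=\sup_{\xi\ne0}[v(x+\xi)-c(\xi)]$ and $\Hi v(x)=\inf_{\eta\ne0}[v(x+\eta)+\chi(\eta)]$.

In finite horizon, A. Cosso \cite{C13} and B. El Asri and S. Mazid \cite{EM} proved uniqueness when
$$c(\xi_1+\eta+\xi_2)\le c(\xi_1)-\chi(\eta)+c(\xi_2)-h,\qquad h>0.$$
Under the same condition B. El Asri and A. Zolome \cite{EZ} studied the convergence of discretizations. M. Perninge \cite{P24} treated state-dependent data under a no-free-loop condition. B. El Asri, H. Lalioui and S. Mazid \cite{ELM}, whose paper is our starting point, proposed to avoid any relation between $c$ and $\chi$ by changing the equation. In the deterministic case they replace the obstacle $\Hs$ by a gradient constraint, assuming $c(t\xi)\le tc(\xi)$. Their derivation lets $t\to0$, which is incompatible with their positive lower bound on $c$. We follow their idea of looking for a new equation, but we use none of their results.

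The conditions in \cite{C13,EM,EZ,P24} all exclude two equally equipped players, that is, $\chi(-\xi)=c(\xi)$. In this case a jump and its reversal form a loop of zero net cost, and the players may repeat it indefinitely. The outcome then depends on how long the state stays at each end of the loop, and \eqref{classic} does not contain this information.

Our aim is to solve this case. We fix $\theta\in[0,1]$, let player-$\xi$ act at times $j\delta$ and player-$\eta$ at times $(j+\theta)\delta$, and send $\delta$ to $0$. Thus the value is understood in the sense of Fleming and Friedman; we make no claim about the Elliott-Kalton values. For $\sigma=0$ the limit satisfies $v(x)-v(y)\le c(x-y)$ and
\begin{equation}\label{bal}
(1-\theta)H_x(x)+\theta\min_{z\in\Gamma^+v(x)}H_x(z)\;\le\;0\;\le\;\theta H_x(x)+(1-\theta)\max_{z\in\Gamma^-v(x)}H_x(z).
\end{equation}
Here $H_x(z)=\lambda v(z)-b(z)\cdot Dv(x)-f(z)$, and $\Gamma^+v(x)$, $\Gamma^-v(x)$ are the sets of points, $x$ included, to which player-$\xi$ and player-$\eta$ can move without loss. We call \eqref{bal}, and its second order version, the \emph{balanced HJBI QVI}. Our results, stated precisely in Theorem \ref{main} and Corollary \ref{cor}, are the following.
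\begin{itemize}
\item For $\sigma=0$ and equal subadditive costs with compact sublevel sets, the balanced QVI has a unique solution $V_\theta$, and the discrete values converge to it at an explicit rate. They also converge if the costs are only ordered.
\item For uniformly elliptic $\sigma$ of class $C^2$, $f$ vanishing at infinity and equal costs $a+k|\xi|$ with $k>0$, uniqueness and convergence hold in every dimension. The case $a=0$, a game between two singular controllers, is included. For unequal costs of this form with positive fixed parts, the values converge to the unique solution of \eqref{classic}.
\item In both cases of equal costs, $\theta\mapsto V_\theta$ is a continuous monotone path of solutions of \eqref{classic} which joins the values of the two one-player problems.
\end{itemize}

The main difficulty is uniqueness for diffusions, since second derivatives must be compared at both ends of a jump at once. We first move one solution by a generic rigid motion, which plays the part of the linear perturbation in R. Jensen's lemma \cite{J88}. We then carry the Hessians along the jump by a Riccati identity. Here we borrow the geometry of transport rays from L. Caffarelli, M. Feldman and R. McCann \cite{CFM}, and the use of Whitney's theorem on such rays from B. Klartag \cite{K17}. The passage to the limit follows G. Barles and P.E. Souganidis \cite{BS91}, and the error estimate is in the manner of I. Capuzzo Dolcetta and H. Ishii \cite{CI84}. A balance between a maximum and a minimum also governs tug-of-war \cite{PSSW}.

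Section 2 gives the assumptions, the game and the balanced QVI. Section 3 contains the dynamic programming principle and compactness. Section 4 identifies the limit points. Section 5 proves the comparison theorems and concludes. Section 6 gives an explicit solution and an example of non-convergence.

\section{Assumptions and Setting of the Problem}
\subsection{Assumptions}

We fix $\lambda>0$ and always assume \textbf{H1}:
\begin{itemize}
\item[] $[H_{b,\sigma,f}]$ The maps $b:\R^n\to\R^n$, $\sigma:\R^n\to\R^{n\times n}$ and $f:\R^n\to\R$ are bounded and Lipschitz, with constants $C_b$, $C_\sigma$, $C_f$. Matrices carry the Frobenius norm.
\item[] $[H_{c,\chi}]$ The costs $c,\chi:\R^n\to[0,+\infty]$ are subadditive, vanish at $0$ and have compact sublevel sets.
\end{itemize}
The impulse $0$ means doing nothing, and an infinite cost marks a forbidden impulse. We set
$$d(\xi)=\chi(-\xi),\qquad\omega=\min(c,d).$$
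Thus $d(\xi)$ is the price of undoing $\xi$. The costs are \emph{equal} if $d=c$, and \emph{ordered} if $d\le c$ or $c\le d$.

For diffusions we assume in addition \textbf{H2}:
\begin{itemize}
\item[] The map $\sigma$ is $C^2$ with bounded derivatives, $Q$ is uniformly positive definite, and $f$ vanishes at infinity. For $\xi,\eta\ne0$ we have $c(\xi)=a+k|\xi|$ and $\chi(\eta)=a'+k'|\eta|$, where $a,a'\ge0$, $k,k'>0$ and $|\cdot|$ is the Euclidean norm.
\end{itemize}
The function $\omega$ is subadditive if the costs are ordered. It is also subadditive under \textbf{H2}, being a concave nondecreasing function of $|\xi|$.

We write $BUC$ for the bounded uniformly continuous functions on $\R^n$, $C_0$ for those vanishing at infinity, $\|\cdot\|$ for the supremum norm and $[\cdot]_\gamma$ for the H\"older seminorm.

\subsection{Impulse Controls Game Problem}

Let $\delta\in(0,1]$ and $\theta\in[0,1]$. In period $j=0,1,\dots$, player-$\xi$ chooses an impulse at time $j\delta$, and then player-$\eta$ chooses one at time $(j+\theta)\delta$. This order is kept when two dates coincide. A strategy selects each impulse as a measurable function of the past, with costs per move bounded by some constant. Hence $J$ is well defined.

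With $Y^x$ the uncontrolled solution of \eqref{dyn} starting from $x$, we put
\begin{gather*}
T_tv(x)=\mathbb E\Bigl[\int_0^te^{-\lambda s}f(Y_s^x)\,ds+e^{-\lambda t}v(Y^x_t)\Bigr],\\
\M v(x)=\max_{\xi\in\R^n}[v(x+\xi)-c(\xi)],\qquad \N v(x)=\min_{\eta\in\R^n}[v(x+\eta)+\chi(\eta)].
\end{gather*}
Only impulses of cost at most $2\|v\|$ matter here, and they form a compact set.

\subsection{Balanced HJBI Quasi-Variational Inequality}

We use the balanced QVI in two settings: $\sigma=0$, or \textbf{H2} with equal costs. For a function $u$ satisfying
\begin{equation}\label{constraint}
u(x)-u(y)\le\omega(x-y)\qquad\text{for all }x,y,
\end{equation}
we define
$$\Gamma^+u(y)=\{x:u(x)-u(y)=c(x-y)\},\qquad\Gamma^-u(x)=\{y:u(x)-u(y)=d(x-y)\}.$$
For a symmetric matrix $X$, let $\mathcal P^\pm(X,\xi)=\{X\}$ if $\sigma=0$ or $\xi=0$. Otherwise let
$$\mathcal P^\pm(X,\xi)=\bigl\{P^TXP\pm(I-P)^TD^2c(\xi)(I-P):\;P\in\R^{n\times n}\bigr\}.$$
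The matrix $P$ describes how a player who undoes a jump responds to the noise received in the meantime. The semijets $J^{2,\pm}$ are those of \cite{CIL}.

\begin{definition}[Viscosity Solution]\label{def}
Let $u\in BUC$ satisfy \eqref{constraint}.
\begin{itemize}
\item[(i)] It is a subsolution of the balanced QVI if, for every $y$ and $(p,X)\in J^{2,+}u(y)$, there is $x\in\Gamma^+u(y)$ such that
\begin{equation}\label{sub}
(1-\theta)F(y,u(y),p,X)+\theta F(x,u(x),p,X')\le0\quad\text{for all }X'\in\mathcal P^+(X,x-y).
\end{equation}
\item[(ii)] It is a supersolution if, for every $x$ and $(p,X)\in J^{2,-}u(x)$, there is $y\in\Gamma^-u(x)$ such that
\begin{equation}\label{super}
\theta F(x,u(x),p,X)+(1-\theta)F(y,u(y),p,X')\ge0\quad\text{for all }X'\in\mathcal P^-(X,x-y).
\end{equation}
\item[(iii)] It is a solution if it is both.
\end{itemize}
\end{definition}

For $\sigma=0$ this is \eqref{bal}. Under \textbf{H2}, if $x\neq y$ in (i), then $u(x)-c(x-\cdot)$ touches $u$ from below at $y$, so $p=Dc(x-y)$. The same identity holds in (ii). Replacing $(u,f,c,\chi,\theta)$ by $(-u,-f,\chi,c,1-\theta)$ exchanges the two players, and exchanges (i) and (ii). This is what we mean below by symmetry.

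\subsection{Preliminary Results}

Put $C_*=C_b+C_\sigma^2/2$ and fix $\gamma\in(0,1]$ with $\gamma C_*<\lambda$. Let
$$\mathcal K=\bigl\{v:\;\|v\|\le\|f\|/\lambda,\;\;[v]_\gamma\le[f]_\gamma/(\lambda-\gamma C_*)\bigr\}.$$

\begin{lemma}\label{K}
The operators $T_t$, $\M$ and $\N$ map $\mathcal K$ into itself. For $v\in\mathcal K$ and $t\le1$ we have $\|T_tv-v\|\le Ct^{\gamma/2}$.
\end{lemma}

\begin{proof}
The operators $\M$ and $\N$ are monotone, fix the constants, and commute with translations and with the addition of constants. Hence they preserve both bounds. It\^o's formula and the inequalities of Gronwall and Jensen give $\mathbb E|Y^x_t-Y^y_t|^\gamma\le e^{\gamma C_*t}|x-y|^\gamma$, so $T_t$ preserves $\mathcal K$. The last assertion follows from $\mathbb E|Y_t^x-x|^2\le Ct$.
\end{proof}

\begin{lemma}\label{elem}
A subsolution of the balanced QVI for $\theta$ is a subsolution for every $\theta'\ge\theta$. Every solution of the balanced QVI is a viscosity solution of \eqref{classic}.
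\end{lemma}

\begin{proof}
If $F(y,u(y),p,X)\le0$, then \eqref{sub} holds with $x=y$ for every parameter. Otherwise $x\ne y$ and $F(x,u(x),p,X')\le0$, so \eqref{sub} persists when $\theta$ increases. In this second case $u(y)=\Hs u(y)$. Since \eqref{constraint} gives $\Hs u\le u\le\Hi u$, the subsolution property for \eqref{classic} follows. The supersolution property is obtained in the same way.
\end{proof}

\section{Dynamic Programming Principle and Continuity of the Value Functions}

\begin{theorem}[Dynamic Programming Principle]
The game has a saddle point in pure feedback strategies. Its value $v^\delta$ is the first component of the unique bounded continuous solution of
\begin{equation}\label{dpp}
v^\delta=\M T_{\theta\delta}w^\delta,\qquad w^\delta=\N T_{(1-\theta)\delta}v^\delta .
\end{equation}
Moreover $v^\delta,w^\delta\in\mathcal K$.
\end{theorem}

\begin{proof}
The map $\M T_{\theta\delta}\N T_{(1-\theta)\delta}$ is a contraction of ratio $e^{-\lambda\delta}$ which preserves $\mathcal K$. This gives the solution of \eqref{dpp}. Let player-$\xi$ use a Borel selection of the maximizers in \eqref{dpp}. Along the decision dates, the accumulated payoff plus the discounted value of $v^\delta$ or $w^\delta$ at the current state is then a submartingale, whatever the opponent does. Hence $J\ge v^\delta(x)$. In the same way player-$\eta$ guarantees $J\le v^\delta(x)$.
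\end{proof}

By Ascoli's theorem, every sequence $(\delta_j,\theta_j)\to(0,\theta)$ has a subsequence along which the solutions of \eqref{dpp} converge locally uniformly. We call the limit of the first components a \emph{limit point} for $\theta$. We drop the index $j$ from the notation.

\begin{proposition}\label{limit}
If $\omega$ is subadditive, then $v^\delta$ and $w^\delta$ have the same limit along such a subsequence, and this limit satisfies \eqref{constraint}. Under \textbf{H2}, $v^\delta(x)\to0$ as $|x|\to\infty$, uniformly in $\delta$ and $\theta$.
\end{proposition}

\begin{proof}
By Lemma \ref{K} the two limits satisfy $u=\M w$ and $w=\N u$. Hence $w(x)-u(y)\le\omega(x-y)$, and in particular $w\le u$. Given $z$, write $u(z)=w(z+\xi)-c(\xi)$ and $w(z)=u(z-\zeta)+d(\zeta)$. Then
$$u(z)-w(z)\le\omega(\xi+\zeta)-\omega(\xi)-\omega(\zeta)\le0 .$$

Assume \textbf{H2}, fix $\eps>0$ and put $\phi(x)=\eps+4\lambda^{-1}\|f\|\exp(-\rho\sqrt{1+|x|^2})$. If $\rho>0$ is small, then $\lambda\phi-\tr(QD^2\phi)-b\cdot D\phi\ge|f|$ and $|D\phi|\le\min(k,k')$. The operators $T_t$, $\M$, $\N$ then preserve the set $\{|v|\le\phi\}$, so $|v^\delta|\le\phi$.
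\end{proof}

\section{Viscosity Characterization}

The balanced inequality comes from a single option of the opponent, namely to undo the last jump.

\begin{theorem}\label{visc}
Let $u$ be a limit point for $\theta$.
\begin{itemize}
\item[(i)] If $\sigma=0$ and $d\le c$ (resp. $c\le d$), then $u$ is a subsolution (resp. supersolution) of the balanced QVI.
\item[(ii)] Under \textbf{H2} with equal costs, $u$ is a solution of the balanced QVI.
\item[(iii)] Under \textbf{H2} with $a,a'>0$, $u$ is a viscosity solution of \eqref{classic}.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{limit} and symmetry, it suffices to test from above. Let $(p,X)\in J^{2,+}u(y)$. Choose $\phi\in C^2$ with $\phi(y)=u(y)$, $D\phi(y)=p$ and $D^2\phi(y)=X$, such that $\phi>u$ away from $y$ and $\phi$ is a large constant outside a compact set. Then $v^\delta-\phi$ attains its maximum $m_\delta\to0$ at points $y_\delta\to y$. Put $\phi_\delta=\phi+m_\delta$. By It\^o's formula, uniformly on $\R^n$,
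\begin{equation}\label{ito}
T_{(1-\theta)\delta}v^\delta\le T_{(1-\theta)\delta}\phi_\delta=\phi_\delta-(1-\theta)\delta L\phi+o(\delta).
\end{equation}
Let $\xi_\delta$ be optimal at $y_\delta$ and put $x_\delta=y_\delta+\xi_\delta$. Along a subsequence $x_\delta\to x$, and
$$c(\xi_\delta)=T_{\theta\delta}w^\delta(x_\delta)-v^\delta(y_\delta)\to u(x)-u(y).$$
Lower semicontinuity of $c$ and \eqref{constraint} give $x\in\Gamma^+u(y)$.

Consider cases (i) and (ii). Let $P=I$ if $\sigma=0$ or $x=y$, and let $P$ be arbitrary otherwise. Define
$$\psi_\delta(x_\delta+z)=\phi_\delta(y_\delta+Pz)+c\bigl(\xi_\delta+(I-P)z\bigr).$$
For $z$ in a fixed small ball these functions are $C^2$, with bounded and equicontinuous derivatives. Player-$\eta$ may move from $x_\delta+z$ to $y_\delta+Pz$. Since $d\le c$, \eqref{ito} gives
$$w^\delta(x_\delta+z)\le\psi_\delta(x_\delta+z)-(1-\theta)\delta L\phi(y_\delta+Pz)+o(\delta).$$
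The state leaves the ball before time $\delta$ with probability $o(\delta)$. Therefore
$$T_{\theta\delta}w^\delta(x_\delta)\le\psi_\delta(x_\delta)-\theta\delta L\psi_\delta(x_\delta)-(1-\theta)\delta L\phi(y)+o(\delta).$$
The left-hand side equals $v^\delta(y_\delta)+c(\xi_\delta)=\psi_\delta(x_\delta)$. Hence $(1-\theta)L\phi(y)+\theta L\psi_\delta(x_\delta)\le o(1)$. Now $\psi_\delta(x_\delta)\to u(x)$. Also $D\psi_\delta(x_\delta)\to p$, because $p=Dc(x-y)$ whenever $P\ne I$ is allowed. Finally $D^2\psi_\delta(x_\delta)$ tends to the element of $\mathcal P^+(X,x-y)$ given by $P$. As $x$ does not depend on $P$, this proves \eqref{sub}.

In case (iii) we have $\Hs u\le u\le\Hi u$. Suppose that $u(y)>\Hs u(y)$. Then $\xi_\delta=0$ eventually, since otherwise $u(x)-u(y)=a+k|x-y|$. The computation above with $P=I$ now needs no relation between the costs, and it gives $L\phi(y)\le0$.
\end{proof}

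\section{Uniqueness of the Viscosity Solution}

\subsection{Deterministic Dynamics}

Here a subsolution can be compared directly with the discrete values.

\begin{theorem}[Comparison Theorem]\label{det}
Let $\sigma=0$. If $u$ is a subsolution of the balanced QVI, then $u\le v^\delta+o(1)$ uniformly as $\delta\to0$. If $v$ is a supersolution, then $v^\delta\le v+o(1)$ uniformly. In particular $u\le v$. For functions in $\mathcal K$ the errors are at most $C\delta^{\gamma/2}$, with $C$ independent of $\theta$.
\end{theorem}

\begin{proof}
For $\eps\in(0,1]$ let $\phi(y)=\max_x[u(x)-|x-y|^2/(2\eps)]$. Then $\phi\ge u$. Moreover $\phi$ satisfies \eqref{constraint}, so $\N\phi=\phi$. Fix $y$, let $\hat y$ be a maximizer and put $p=(\hat y-y)/\eps$. From $|\hat y-y|^2\le2\eps(u(\hat y)-u(y))$ we get
$$|\hat y-y|(1+|p|)\le r_\eps,$$
where $r_\eps\to0$ does not depend on $y$. If $u\in\mathcal K$ we can take $r_\eps=C\eps^{\gamma/(2-\gamma)}$.

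We have $(p,I/\eps)\in J^{2,+}u(\hat y)$. Let $\hat y+\xi$ be the point given by Definition \ref{def}. Put $\bar b=(1-\theta)b+\theta b(\cdot+\xi)$, and define $\bar f$ likewise. Then \eqref{sub} reads $\lambda(u(\hat y)+\theta c(\xi))\le\bar b(\hat y)\cdot p+\bar f(\hat y)$. Since $\phi(y)\le u(\hat y)$, it follows that
\begin{equation}\label{d1}
\lambda\bigl(\phi(y)+\theta c(\xi)\bigr)\le\bar b(y)\cdot p+\bar f(y)+Cr_\eps .
\end{equation}
Using $\hat y+\xi$ as a competitor in the definition of $\phi$, we also have, for every $z$,
\begin{equation}\label{d2}
\phi(y+\xi+z)\ge\phi(y)+c(\xi)+p\cdot z-|z|^2/(2\eps).
\end{equation}

Start from $y$, follow the flow for a time $(1-\theta)\delta$, jump by $\xi$, and follow the flow for a time $\theta\delta$. The final point is $y+\xi+z$ with $z=\delta\bar b(y)+O(\delta^2)$. Since $c(\xi)\le2\|u\|$ and $|p|\le C/\eps$, inequalities \eqref{d2} and \eqref{d1} give
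\begin{align*}
T_{(1-\theta)\delta}\M T_{\theta\delta}\phi(y)&\ge\delta\bar f(y)-e^{-\lambda(1-\theta)\delta}c(\xi)+e^{-\lambda\delta}\phi(y+\xi+z)-C\delta^2\\
&\ge\phi(y)+\delta\bigl[\bar f(y)+\bar b(y)\cdot p-\lambda(\phi(y)+\theta c(\xi))\bigr]-C\delta^2/\eps\\
&\ge\phi(y)-C\delta(r_\eps+\delta/\eps).
\end{align*}
Apply $\N$ to both sides. As $w^\delta$ is the fixed point of $\N T_{(1-\theta)\delta}\M T_{\theta\delta}$, we obtain
$$\sup(\phi-w^\delta)\le e^{-\lambda\delta}\sup(\phi-w^\delta)+C\delta(r_\eps+\delta/\eps).$$
Thus $u\le w^\delta+C(r_\eps+\delta/\eps)$. Take $\eps=\delta^{1-\gamma/2}$, and note that $w^\delta\le v^\delta+C\delta^{\gamma/2}$ by \eqref{dpp} and Lemma \ref{K}. This proves the assertions on $u$. By symmetry, $v^\delta\le v+C(r_\eps+\delta/\eps)$, with $r_\eps$ now defined from $v$.
\end{proof}

\subsection{Diffusions with Equal Costs}

In this subsection \textbf{H2} holds and the costs are equal. Let $u\in C_0$ be a solution of the balanced QVI. If $x\in\Gamma^+u(y)$ and $x\ne y$, we call $[y,x]$ a \emph{segment of $u$}, with lower end $y$, upper end $x$ and direction $\nu=(x-y)/|x-y|$. Its length is at most $2\|u\|/k$.

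\begin{lemma}\label{reg}
There is $C_1>0$, depending only on $k$, $C_b$, $C_\sigma$ and $C_f$, such that the following hold.
\begin{itemize}
\item[(i)] Inequality \eqref{sub} implies $F(y,u(y),p,X)\le C_1|x-y|$, and inequality \eqref{super} implies $F(x,u(x),p,X)\ge-C_1|x-y|$.
\item[(ii)] We have $u\in W^{2,q}_{loc}$ for all $q<\infty$, and $Lu\in L^\infty$. In particular $u\in C^1$, $Du$ is differentiable almost everywhere, and $Du=k\nu$ at both ends of each segment.
\item[(iii)] For $\ell>0$, the union $\Sigma_u$ of the segments of length at least $\ell$ is compact. There is $C$, depending on $\ell$, such that each end $z$ of such a segment satisfies
\begin{equation}\label{quad}
|u(z+h)-u(z)-k\nu\cdot h|\le C|h|^2\qquad\text{for all }h.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) We may assume $x\ne y$, so that $|p|=k$. Take $P=\sigma(y)\sigma(x)^{-1}$ in \eqref{sub}. Then
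$$\tr(Q(x)X')\le\tr(Q(y)X)+\frac{k\,|\sigma(x)-\sigma(y)|^2}{2|x-y|}.$$
Since $u(x)\ge u(y)$, we get $F(x,u(x),p,X')\ge F(y,u(y),p,X)-C_1|x-y|$. This proves the first claim, and the second is symmetric.

(ii) By (i), $-C\le Lu\le C$ in the viscosity sense. For linear operators with $C^{1,1}$ leading coefficients and Lipschitz drift, viscosity inequalities for continuous functions hold also in the sense of distributions \cite{I95}. So $Lu\in L^\infty$, and interior $L^q$ regularity gives $u\in W^{2,q}_{loc}$. At each end of a segment, $u$ is touched by a cone with gradient $k\nu$.

(iii) For such a segment $u(x)-u(y)\ge k\ell$. As $u\in C_0$, one of its ends lies in a fixed compact set. The lengths are bounded, so $\Sigma_u$ is compact. The function $\zeta=u-u(x)+a+k|x-\cdot|$ is nonnegative and vanishes at $y$. Moreover $\tr(QD^2\zeta)$ is bounded on $B_{\ell/2}(y)$, uniformly over the segments. Harnack's inequality \cite[Theorems 9.20 and 9.22]{GT} gives $\sup_{B_r(y)}\zeta\le Cr^2$ for $r\le\ell/8$. This is \eqref{quad} at $y$ for small $h$. For the remaining $h$ it holds because $u$ is bounded. The upper end is symmetric.
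\end{proof}

Fix $\beta>0$ and put $\ell=\beta/C_1$. Segments of length at least $\ell$ are called \emph{long}. Let $G^+_u$ (resp. $G_u^-$) be the set of points where $Du$ is differentiable and $Lu\ge\beta$ (resp. $Lu\le-\beta$). By Lemma \ref{reg}, each point of $\overline{G^+_u}$ is the lower end of a long segment, and each point of $\overline{G_u^-}$ is the upper end of one.

We next extend the directions of the long segments to a Lipschitz field. The function
$$\psi_u(z)=\min_y\,[u(y)+k|z-y|]$$
is $k$-Lipschitz and satisfies $u-a\le\psi_u\le u$. Hence $\psi_u(z)=u(y)+k|z-y|$ on each segment $[y,x]$. For $z$ in this segment and any $h$,
$$u(x+h)-a-k|x-z|\le\psi_u(z+h)\le u(y+h)+k|z-y|.$$
If the segment is long, \eqref{quad} gives $|\psi_u(z+h)-\psi_u(z)-k\nu\cdot h|\le C|h|^2$. Comparing these expansions at two points of $\Sigma_u$ shows that the direction is a well-defined Lipschitz function on $\Sigma_u$. By Whitney's theorem \cite[Chapter VI, Theorem 4]{St70} there is $\Psi_u\in C^{1,1}(\R^n)$, equal to $\psi_u$ on $\Sigma_u$, such that the bounded Lipschitz field
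$$\nu_u=D\Psi_u/k$$
coincides on each long segment with the direction of that segment.

For $t\ge0$, let $\Sigma_u^t$ be the closed set of those $z$ for which $[z,z+t\nu_u(z)]$ lies in a long segment. Thus $\Sigma_u^0=\Sigma_u$. There is a Lebesgue null set $Z_u$ such that every $z\notin Z_u$ has the following properties:
\begin{itemize}
\item $\nu_u$ is differentiable at $z$, and $D\nu_u$ is approximately continuous at $z$;
\item $z$ is a density point of each set $\Sigma^t_u$, with $t$ rational, that contains it.
\end{itemize}
A long segment is \emph{regular} if it meets $Z_u$ in a set of zero length.

\begin{lemma}\label{ric}
Let $\Lambda$ be a regular segment of $u$ with direction $\nu$. There is a continuous map $A_u$ from $\Lambda$ to the symmetric matrices which equals $D\nu_u$ at the interior points of $\Lambda$ outside $Z_u$. Put
$$E_u(z)=F\bigl(z,u(z),k\nu,kA_u(z)\bigr),\qquad z\in\Lambda .$$
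\begin{itemize}
\item[(i)] Suppose that $G_u^+$ has positive upper density at $y\in\Lambda$ and that $\Gamma^+u(y)\subset\Lambda$. Then $E_u(y)\ge\beta$, and some $x\in\Gamma^+u(y)\setminus\{y\}$ satisfies $(1-\theta)E_u(y)+\theta E_u(x)\le0$.
\item[(ii)] Suppose that $G_u^-$ has positive upper density at $x\in\Lambda$ and that $\Gamma^-u(x)\subset\Lambda$. Then $E_u(x)\le-\beta$, and some $y\in\Gamma^-u(x)\setminus\{x\}$ satisfies $\theta E_u(x)+(1-\theta)E_u(y)\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z$ and $z'=z+t\nu$, with $t>0$, be interior points of $\Lambda$ outside $Z_u$. Then $z\in\Sigma_u^s$ for a rational $s>t$, so $z$ is a density point of $\Sigma^t_u$. On $\Sigma_u^t$ we have
\begin{equation}\label{line}
\nu_u\bigl(\cdot+t\nu_u(\cdot)\bigr)=\nu_u .
\end{equation}
Differentiating at $z$ gives $D\nu_u(z')(I+tD\nu_u(z))=D\nu_u(z)$. Hence $|D\nu_u(z')-D\nu_u(z)|\le Ct$, and the continuous extension $A_u$ exists. Since $\nu_u$ is constant on $\Lambda$, we have $A_u\nu=0$. By continuity, whenever $z$ and $z'=z+t\nu$ lie in $\Lambda$, with $t$ of either sign,
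\begin{equation}\label{riccati}
\bigl(I-tA_u(z')\bigr)\bigl(I+tA_u(z)\bigr)=I,\qquad A_u(z')=A_u(z)\bigl(I+tA_u(z)\bigr)^{-1}.
\end{equation}

We prove (i). The point $y$ is the lower end of a long segment, whose direction is $\nu_u(y)=\nu$. Thus $[y,y+\ell\nu]\subset\Lambda$. Choose $t\in(0,\ell)$ with $z=y+t\nu\notin Z_u$. The flow $\Phi$ of $\nu_u$ at time $t$ is bi-Lipschitz on $\R^n$, and $\Phi(y')=y'+t\nu_u(y')$ for $y'\in\overline{G^+_u}$. On $G_u^+$ we have both $Du=k\nu_u$ and \eqref{line}. Differentiating at density points, we find that almost every $y'\in G^+_u$ satisfies
\begin{equation}\label{ae}
D^2u(y')=kD\nu_u(y'),\qquad\bigl(I-tD\nu_u(\Phi(y'))\bigr)\bigl(I+tD\nu_u(y')\bigr)=I .
\end{equation}
The image under $\Phi$ of the set of these points has positive upper density at $z$, and $D\nu_u$ is approximately continuous at $z$. So there are points $y_j\to y$ in $G_u^+$ satisfying \eqref{ae} with $D\nu_u(\Phi(y_j))\to A_u(z)$. By \eqref{ae} and \eqref{riccati},
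$$D^2u(y_j)\to kA,\qquad\text{where }A=A_u(y).$$
In particular $E_u(y)=\lim Lu(y_j)\ge\beta$.

Apply \eqref{sub} at $y_j$ with $(Du(y_j),D^2u(y_j))$. The resulting points $x_j$ satisfy $|x_j-y_j|\ge\ell$. A subsequence converges to some $x=y+s\nu\in\Gamma^+u(y)$ with $s\ge\ell$. For each fixed $P$ we may pass to the limit, so \eqref{sub} holds at $(y,x)$ with $p=k\nu$ and $X=kA$. Choose $P=(I+sA)^{-1}$. Since $D^2c(s\nu)=\frac ks(I-\nu\otimes\nu)$ and $A\nu=0$, we obtain
$$X'=k(A+sA^2)(I+sA)^{-2}=kA(I+sA)^{-1}=kA_u(x).$$
This proves (i). The proof of (ii) is the same, with the flow at time $-t$ and $P=(I-sA_u(x))^{-1}$.
\end{proof}

A segment through a maximum point of the difference of two solutions need not be regular. The next lemma lets us arrange that it is.

Let $g(z)=Rz+z_0$, with $R\in SO(n)$, be a rigid motion. The cost is invariant under rotations. So if $v$ is a solution, then $v^g=v\circ g$ solves the balanced QVI for
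$$F^g(z,r,p,X)=F(g(z),r,Rp,RXR^T),$$
with the same constant $C_1$. We denote its operator by $L^g$. We take $\Psi_{v^g}=\Psi_v\circ g$ and $Z_{v^g}=g^{-1}(Z_v)$.

\begin{lemma}\label{kin}
Let $u,v\in C_0$ be solutions, possibly for different values of $\theta$. For almost every rigid motion $g$, each long segment common to $u$ and $v^g$ is regular for both.
\end{lemma}

\begin{proof}
The group of rigid motions has dimension $N=n(n+1)/2$. Consider
$$\Omega=\bigl\{(z,z',R)\in\Sigma_u\times\Sigma_v\times SO(n):\;R\nu_u(z)=\nu_v(z'),\text{ and }z\in Z_u\text{ or }z'\in Z_v\bigr\}.$$
For $n\ge2$, the triples $(\nu,\nu',R)$ with $R\nu=\nu'$ form a smooth bundle over $S^{n-1}\times S^{n-1}$ with fibre $SO(n-1)$. The fields $\nu_u$ and $\nu_v$ are Lipschitz. Hence $\Omega$ is covered by finitely many Lipschitz images of null subsets of $\R^{2n}\times SO(n-1)$. This manifold has dimension $N+1$, so $\Omega$ has zero $(N+1)$-dimensional Hausdorff measure. For $n=1$ the same conclusion is immediate.

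Send $(z,z',R)$ to the motion with linear part $R$ that takes $z$ to $z'$. This map is Lipschitz on $\Omega$. By Eilenberg's inequality \cite[2.10.25]{Fe69}, the upper integral of the lengths of its fibres is at most a constant times the above measure of $\Omega$. So almost every fibre has zero length. Finally, if $z\in Z_u\cup Z_{v^g}$ lies on a common long segment, then $(z,g(z),R)$ belongs to the fibre over $g$.
\end{proof}

\begin{theorem}[Comparison Theorem]\label{sto}
Assume \textbf{H2} with equal costs. Let $u,v\in C_0$ be solutions of the balanced QVI with parameters $\theta_u\le\theta_v$. Then $u\le v$.
\end{theorem}

\begin{proof}
Suppose that $m=\max(u-v)>0$, and take $\beta=\lambda m/10$ in the constructions above. For $g$ near the identity, put $U=u-v^g$ and let $S$ be its set of maximum points. Then $\lambda U\ge5\beta$ on $S$, and $S$ is a nonempty compact subset of a fixed ball. On bounded sets, the coefficients of $L^g$ tend uniformly to those of $L$ as $g$ tends to the identity. The constants below do not depend on $g$.

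We call a point \emph{$u$-active} if $G^+_u$ has positive upper density there, and \emph{$v$-active} if $G^-_{v^g}$ has.

\smallskip\noindent\textbf{Step 1.} \emph{If $g$ is close enough to the identity, every $z\in S$ is $u$-active or $v$-active.}

Put $G=G^+_u\cup G^-_{v^g}$. We have $DU(z)=0$, and $U$ and $DU$ are locally equicontinuous in $g$. So there is a fixed $r_0>0$ with $\lambda U-\|b\|\,|DU|\ge4\beta$ on $B_{r_0}(z)$. Let $r\in(0,r_0]$ satisfy
\begin{equation}\label{radius}
r=r_0\quad\text{or}\quad r\ge\operatorname{dist}(z,G).
\end{equation}
Then one of the two functions $\phi\in\{u,v^g\}$ satisfies $\|D^2\phi\|_{L^n(B_r(z))}\le Cr$. For $r=r_0$ this follows from Lemma \ref{reg}(ii). In the other case, $\overline B_r(z)$ contains an end of a long segment of $u$ or of $v^g$. By \eqref{quad}, that function is within $Cr^2$ of an affine function on $B_{2r}(z)$, and the rescaled interior estimate \cite[Theorem 9.11]{GT} applies.

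Suppose that $\phi=v^g$. Almost everywhere in $B_r(z)$,
$$\tr(QD^2U)=\lambda U-b\cdot DU-Lu+L^gv^g+e\ge2\beta-C\mathbf 1_G-|e|,$$
where $e=(L-L^g)\phi$. We have $\|e\|_{L^n(B_r(z))}\le\eps_gr$, where $\eps_g\to0$ as $g$ tends to the identity. If $\phi=u$, the same inequality holds with the coefficients of $L^g$ in place of $Q$ and $b$.

Fix $\kappa>0$ with $\kappa\|\tr Q\|\le\beta$. The value of $U-\kappa|\cdot-z|^2$ at $z$ exceeds its maximum on $\partial B_r(z)$ by at least $\kappa r^2$. The Aleksandrov maximum principle \cite[Theorem 9.1]{GT} gives
$$\kappa r^2\le Cr\bigl(|G\cap B_r(z)|^{1/n}+\eps_gr\bigr).$$
Hence $|G\cap B_r(z)|\ge r^n/C$ once $\eps_g$ is small. If $\operatorname{dist}(z,G)$ were positive, the choice $r=\min(r_0,\operatorname{dist}(z,G))$ would contradict this. So \eqref{radius} holds for all $r\le r_0$, and the claim follows.

\smallskip\noindent\textbf{Step 2.} \emph{A common segment.}

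Let $y\in S$ and $x\in\Gamma^+u(y)$. By \eqref{constraint} for $v^g$, we have $U(x)\ge U(y)$. Hence $x\in S$ and $x\in\Gamma^+v^g(y)$. Likewise, if $x\in S$ and $y\in\Gamma^-v^g(x)$, then $y\in S$ and $y\in\Gamma^-u(x)$.

By Step 1 there is therefore a long segment $[y_0,x_0]$, common to $u$ and $v^g$ and with ends in $S$, such that $y_0$ is $u$-active or $x_0$ is $v$-active. Orient the line through it by its direction $\nu$, and put $\pi(z)=u(z)-k\nu\cdot z$. Let $S^-$ (resp. $S^+$) be the set of points of $S$ on this line where $\pi=\pi(y_0)$ (resp. $\pi=\pi(y_0)+a$). Let $\Lambda$ run from the first point of $S^-$ to the last point of $S^+$. It contains $[y_0,x_0]$, and it is a long segment of both $u$ and $v^g$.

If $y\in S^-\cap\Lambda$ is $u$-active, then $Du(y)=k\nu_u(y)=k\nu$. So every segment of $u$ with lower end $y$ has direction $\nu$, and
\begin{equation}\label{in1}
\Gamma^+u(y)\setminus\{y\}\subset S^+\cap\Lambda .
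\end{equation}
In the same way, if $x\in S^+\cap\Lambda$ is $v$-active, then
\begin{equation}\label{in2}
\Gamma^-v^g(x)\setminus\{x\}\subset S^-\cap\Lambda .
\end{equation}

From now on $g$ is also chosen as in Lemma \ref{kin}, so that $\Lambda$ is regular for both functions. We have $\psi_u-\psi_{v^g}\le\max U$ everywhere, with equality on $\Lambda$. Almost every point of $\Lambda$ is a density point of $\Sigma_u\cap\Sigma_{v^g}$ at which $\Psi_u-\Psi_{v^g}$ is twice differentiable with zero gradient. The Hessian there is therefore nonpositive. By continuity $A_u\le A_{v^g}$ on $\Lambda$. Since $A_{v^g}$ is bounded independently of $g$, we conclude, for $g$ close enough to the identity, that
\begin{equation}\label{gap}
E_u\ge E_{v^g}+4\beta\qquad\text{on }S\cap\Lambda .
\end{equation}

\smallskip\noindent\textbf{Step 3.} \emph{The contradiction.}

Write $\theta=\theta_v$. Let $y\in S^-\cap\Lambda$ be $u$-active. By \eqref{in1} and Lemma \ref{ric}(i), $E_u(y)\ge\beta$, and some $x\in S^+\cap\Lambda$ satisfies $(1-\theta_u)E_u(y)+\theta_uE_u(x)\le0$. This forces $\theta_u>0$ and $E_u(x)\le0$. Hence
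\begin{equation}\label{up}
(1-\theta)E_u(y)+\theta E_u(x)\le0 .
\end{equation}
The point $x$ is not $u$-active. Indeed, if $a>0$, then by \eqref{constraint} the upper end of a segment cannot be the lower end of another. If $a=0$, then $S^+=S^-$, and a $u$-active point of this set in $\Lambda$ has $E_u\ge\beta$. By Step 1, $x$ is $v$-active.

Symmetrically, by \eqref{in2} and Lemma \ref{ric}(ii), each $v$-active $x\in S^+\cap\Lambda$ yields a $u$-active $y'\in S^-\cap\Lambda$ with
\begin{equation}\label{down}
\theta E_{v^g}(x)+(1-\theta)E_{v^g}(y')\ge0 .
\end{equation}
Inequalities \eqref{gap}, \eqref{up} and \eqref{down} give
$$(1-\theta)\bigl(E_u(y')-E_u(y)\bigr)\ge4\beta .$$
Starting from $y_0$ or $x_0$, we can repeat this indefinitely. This is impossible, because $E_u$ is bounded on $\Lambda$.
\end{proof}

\subsection{Diffusions with Unequal Costs}

Unequal costs may still have free loops, at the jump length where they cross. Such a loop creates a corner in the solution, which the noise rules out.

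\begin{theorem}\label{uneq}
Assume \textbf{H2} with $a,a'>0$ and $(a,k)\ne(a',k')$. If $u,v\in C_0$ are a viscosity subsolution and supersolution of \eqref{classic}, then $u\le v$.
\end{theorem}

\begin{proof}
Write $c(r)=a+kr$ and $\chi(r)=a'+k'r$. The obstacles are continuous and the test points are dense. Hence $u\le\Hi u$ everywhere, and $v\ge\Hs v$ on $\{v<\Hi v\}$. Suppose that $u-v$ has a positive maximum, attained on the compact set $S$. No point of $S$ satisfies both $u>\Hs u$ and $v<\Hi v$. Near such a point we would have $Lu\le0\le Lv$, which the usual comparison argument \cite{CIL} excludes.

Let $x\in S$ satisfy $v(x)\ge\Hi v(x)=v(y)+\chi(|x-y|)$. Since $u\le\Hi u$, we get $y\in S$ and $u(x)-u(y)=\chi(|x-y|)$. The function $\Hi v$ is $k'$-Lipschitz, so $\Hi v(y)\ge v(y)+a'$. Therefore $v(y)\ge\Hs v(y)$, and $u(y)\le\Hs u(y)=u(x')-c(|x'-y|)$ for some $x'$. It follows in the same way that $x'\in S$, $u(y)=\Hs u(y)$ and $u(x')\ge\Hs u(x')+a$. Thus $v(x')\ge\Hi v(x')$, and the construction can be repeated. It can be started, at one of its two stages, from any point of $S$.

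We obtain points $y_i,x_i\in S$ such that, with $r_i=|x_i-y_i|>0$ and $s_i=|x_i-y_{i+1}|>0$,
\begin{gather*}
u(x_i)-u(y_i)=c(r_i),\qquad u(x_i)-u(y_{i+1})=\chi(s_i),\\
u\le u(y_i)+\min(c,\chi)(|\cdot-y_i|),\qquad u(x_i)\ge\Hs u(x_i)+a .
\end{gather*}
In particular $c(r_i)\le\chi(r_i)$ and $\chi(s_i)\le c(s_i)$. So $k\ne k'$, and $c-\chi$ has a unique zero $r_*>0$, which lies between $r_i$ and $s_i$. In the identity
$$u(y_{i+1})-u(y_i)=k(r_i-r_*)+k'(r_*-s_i),$$
the two terms on the right have the same sign, independent of $i$. As $u$ is bounded, $r_i\to r_*$.

Let $(y,x)$ be a cluster point of $(y_i,x_i)$ and put $t(z)=|z-y|-r_*$. Then $u\le u(x)+\min(kt,k't)$. For every $K>0$, the function
$$\phi=u(x)+\tfrac12(k+k')t-Kt^2$$
therefore touches $u$ from above at $x$. Since $u(x)>\Hs u(x)$, we must have $L\phi(x)\le0$. By ellipticity this is false for large $K$.
\end{proof}

\subsection{The Value of the Game}

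\begin{theorem}\label{main}
Assume \textbf{H1}, fix $\theta\in[0,1]$ and let $\delta\to0$.
\begin{itemize}
\item[(a)] If $\sigma=0$ and the costs are equal, the balanced QVI has a unique solution $V_\theta\in BUC$. For each $\gamma\in(0,1]$ with $\gamma C_b<\lambda$ we have $\|v^\delta-V_\theta\|\le C\delta^{\gamma/2}$.
\item[(b)] If $\sigma=0$ and $d\le c$ (resp. $c\le d$), then $v^\delta$ converges locally uniformly to the largest subsolution (resp. the smallest supersolution) of the balanced QVI.
\item[(c)] Under \textbf{H2} with equal costs, the balanced QVI has a unique solution $V_\theta\in C_0$, and $v^\delta\to V_\theta$ uniformly.
\item[(d)] Under \textbf{H2} with unequal costs and $a,a'>0$, $v^\delta$ converges uniformly to the unique solution of \eqref{classic} in $C_0$. This limit does not depend on $\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
Limit points exist and belong to $\mathcal K$. Part (a) follows from Theorems \ref{visc} and \ref{det}. In (b), suppose $d\le c$. Every limit point is a subsolution by Theorem \ref{visc}, and it lies above every subsolution by Theorem \ref{det}. So there is only one limit point. The case $c\le d$ is symmetric. Parts (c) and (d) follow from Theorem \ref{visc} together with Theorems \ref{sto} and \ref{uneq}. Proposition \ref{limit} places the limit points in $C_0$ and makes the convergence uniform.
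\end{proof}

\begin{corollary}\label{cor}
In cases (a) and (c), $\theta\mapsto V_\theta(x)$ is continuous and nondecreasing for each $x$. The function $V_0$ (resp. $V_1$) is the limit value of the problem in which only player-$\eta$ (resp. player-$\xi$) acts. Every $V_\theta$ solves \eqref{classic}. Unless the payoff without interventions satisfies \eqref{constraint}, the classic QVI therefore has a continuum of solutions.
\end{corollary}

\begin{proof}
Monotonicity follows from Lemma \ref{elem} and Theorems \ref{det} and \ref{sto}. Let $\theta_j\to\theta$. Choose $\delta_j\to0$ such that the value at $x$ for $(\delta_j,\theta_j)$ is within $1/j$ of $V_{\theta_j}(x)$. Every limit point of this sequence equals $V_\theta$, which gives continuity.

For equal costs, subadditivity gives $\M\N=\N$ and $\N\M=\M$. So \eqref{dpp} reduces to $v^\delta=\N T_\delta v^\delta$ for $\theta=0$, and to $v^\delta=\M T_\delta v^\delta$ for $\theta=1$. In particular the payoff without interventions lies between $V_0$ and $V_1$. If it violates \eqref{constraint}, then $V_0\ne V_1$. Lemma \ref{elem} completes the proof.
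\end{proof}

\section{Two Examples}

In both examples $n=1$, $b=\sigma=0$ and $\lambda=1$, so that $F=v-f$.

\subsection{An Explicit Solution}

Let $[r]=\max(-1,\min(r,1))$. Take $f(x)=[2x]$ and equal costs $a+|\xi|$ with $0\le a<1$. We claim that
$$V_\theta(x)=\bigl[\operatorname{median}(2x,\;x+s,\;x+s+a)\bigr],\qquad s=\theta(1-a)-\tfrac12 .$$
This function satisfies \eqref{constraint}. The difference $V_\theta-f$ has its maximum $\theta(1-a)$ at $-\frac12$ and its minimum $-(1-\theta)(1-a)$ at $\frac12$. If it is positive at $y$, then $V_\theta(y)=y+s$ and $\frac12\in\Gamma^+V_\theta(y)$. If it is negative at $x$, then $V_\theta(x)=x+s+a$ and $-\frac12\in\Gamma^-V_\theta(x)$. Both inequalities in \eqref{bal} follow, and Theorem \ref{main}(a) proves the claim. Different values of $\theta$ give different solutions.

\subsection{Failure of Convergence for General Costs}

Assumption \textbf{H1} alone does not imply convergence, even with positive fixed costs. A related phenomenon for discounted Hamilton-Jacobi equations was found by B. Ziliotto \cite{Z19}. Our example is more elementary, because the state may escape to infinity.

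Let $\theta=\frac12$. Let $c(i)=\chi(i)=(1+i)/2$ for integers $i\ge1$, and forbid all other nonzero impulses. Both players can only move to the right, so no jump can be undone. Take $f$ piecewise linear with $f(j)=3(-1)^{j+1}+e_j$ for $j\in\mathbb Z$, where $e_j\in\{-1,1\}$. Put $q=e^{-\delta/2}$, so that $Tv:=T_{\delta/2}v=(1-q)f+qv$.

The bounded solution of $h(j)=(-1)^{j+1}+Th(j+1)$ on $\mathbb Z$ satisfies
$$h(j)=\tfrac12(-1)^{j+1}+\alpha_q(j)+O(\delta),\qquad\alpha_q(j)=(1-q)\sum_{i\ge0}q^ie_{j+i+1}.$$
Here $|\alpha_q|\le1$ and $|\alpha_q(j+1)-\alpha_q(j)|\le\delta$. For small $\delta$ we therefore have $f>h$ at odd sites and $f<h$ at even sites. Define $(v,w)=(h,Th)$ at even sites and $(v,w)=(Th,h)$ at odd sites.

We check that $v=\M Tw$ for small $\delta$. At an even site $j$, the jump $1$ yields $h(j)$ and waiting yields $T^2h(j)<h(j)$. A jump $i\ge2$ yields at most $h(j)+1+C\delta i-(1+i)/2<h(j)$. At an odd site, waiting yields $Th(j)>h(j)$. A jump $i\ge1$ yields at most $h(j)+C\delta i-(1+i)/2<h(j)$. The identity $w=\N Tv$ is checked in the same way.

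The system \eqref{dpp} restricted to $\mathbb Z$ has a unique bounded solution. Hence $v^\delta(0)=-\frac12+\alpha_q(0)+O(\delta)$. Choose $e_j=(-1)^m$ for $m!\le j<(m+1)!$. Along $1-q=1/(m!\sqrt m)$ we have $\alpha_q(0)-(-1)^m\to0$. Thus
$$\liminf_{\delta\to0}v^\delta(0)=-\tfrac32,\qquad\limsup_{\delta\to0}v^\delta(0)=\tfrac12 .$$

\begin{thebibliography}{99}
\bibitem{BS91} G. Barles and P.E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, \emph{Asymptotic Anal.} 4 (1991).
\bibitem{BL84} A. Bensoussan and J.L. Lions, \emph{Impulse Control and Quasi-Variational Inequalities}, Gauthier-Villars, 1984.
\bibitem{CFM} L. Caffarelli, M. Feldman and R. McCann, Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs, \emph{J. Amer. Math. Soc.} 15 (2002).
\bibitem{CI84} I. Capuzzo Dolcetta and H. Ishii, Approximate solutions of the Bellman equation of deterministic control theory, \emph{Appl. Math. Optim.} 11 (1984).
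\bibitem{C13} A. Cosso, Stochastic differential games involving impulse controls and double-obstacle quasi-variational inequalities, \emph{SIAM J. Control Optim.} 51 (2013).
\bibitem{CIL} M.G. Crandall, H. Ishii and P.L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992).
\bibitem{ELM} B. El Asri, H. Lalioui and S. Mazid, A zero-sum deterministic impulse controls game in infinite horizon with a new HJBI QVI, arXiv preprint, January 2021.
\bibitem{EM} B. El Asri and S. Mazid, Zero-sum stochastic differential game in finite horizon involving impulse controls, arXiv:1706.08880.
\bibitem{EZ} B. El Asri and A. Zolome, Numerical approximations of the value of zero-sum stochastic differential impulse controls game in finite horizon, arXiv:2410.08354.
\bibitem{EK72} R.J. Elliott and N.J. Kalton, The existence of value in differential games, \emph{Mem. Amer. Math. Soc.} 126 (1972).
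\bibitem{ES84} L.C. Evans and P.E. Souganidis, Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations, \emph{Indiana Univ. Math. J.} 33 (1984).
\bibitem{Fe69} H. Federer, \emph{Geometric Measure Theory}, Springer, 1969.
\bibitem{Fl61} W.H. Fleming, The convergence problem for differential games, \emph{J. Math. Anal. Appl.} 3 (1961).
\bibitem{Fr71} A. Friedman, \emph{Differential Games}, Wiley, 1971.
\bibitem{GT} D. Gilbarg and N.S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{I95} H. Ishii, On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions, \emph{Funkcial. Ekvac.} 38 (1995).
\bibitem{J88} R. Jensen, The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations, \emph{Arch. Rational Mech. Anal.} 101 (1988).
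\bibitem{K17} B. Klartag, Needle decompositions in Riemannian geometry, \emph{Mem. Amer. Math. Soc.} 249 (2017).
\bibitem{PSSW} Y. Peres, O. Schramm, S. Sheffield and D.B. Wilson, Tug-of-war and the infinity Laplacian, \emph{J. Amer. Math. Soc.} 22 (2009).
\bibitem{P24} M. Perninge, Probabilistic representation for viscosity solutions to double-obstacle quasi-variational inequalities, arXiv:2409.04207.
\bibitem{St70} E.M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
\bibitem{Y94} J. Yong, Zero-sum differential games involving impulse controls, \emph{Appl. Math. Optim.} 29 (1994).
\bibitem{Z19} B. Ziliotto, Convergence of the solutions of the discounted Hamilton-Jacobi equation: a counterexample, \emph{J. Math. Pures Appl.} 128 (2019).
\end{thebibliography}

\end{document}
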